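\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Optimality of Hash-Rehash Placement in a Warm LRU Cache under Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Majumdar and Radhakrishnan rated a cache of $N$ slots by the fraction of $N$
random pages that it accommodates when it starts empty, and found that skewed
banks outperform hash-rehash. We study the same fraction in the steady state,
for distinct pages with independent random locations and no relocation. We
prove that under least recently used (LRU) replacement, no placement with at
most $p$ locations per page exceeds the hash-rehash value $\alpha_p$, for any
$N$ and $p$. Here $\alpha_2=\tanh 1$, and $1-\alpha_p\sim(\ln 2)/p$ for large
$p$. No online replacement rule exceeds $1-1/(ep)$. For large $p$ and
$N\to\infty$, we construct a rule that wastes a constant factor less space
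than LRU does with any placement.
\end{abstract}

\maketitle

A cache keeps recently used pages close to the processor, in the hope that
they will be needed again. To make lookups fast, each page is allowed only a
few of the $N$ slots of the cache. The price is that a recent page may be
thrown out while a much older one stays. A designer has two means of lowering
this price. The \emph{placement scheme} fixes the locations allowed to each
page, and the \emph{replacement rule} picks the one to overwrite. The
following two schemes give each page $p$ locations.

\medskip
\noindent{\bf Scheme A (hash-rehash):} The locations are independent and
uniform over the whole cache.

\medskip
\noindent{\bf Scheme B (skewed-associative~\cite{Seznec}):} The cache is split
into $p$ banks, and a page has one independent uniform location in each.

\medskip
Majumdar and Radhakrishnan~\cite{MR} compared such schemes by the expected
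fraction of $N$ random pages that an empty, or \emph{cold}, cache
accommodates. For Scheme A this tends to $\alpha_p=x(1)$ as $N\to\infty$,
where
\begin{equation}
x'=1-x^p,\qquad x(0)=0. \label{ode}
\end{equation}
Thus $\alpha_2=\tanh 1=0.76159\ldots$ and $\alpha_p=1-(\ln 2)/p+O(1/p^2)$. For
Scheme B with $p=2$ they obtained $0.77167\ldots$ with equal banks and,
following a suggestion of Ranade, $0.77586\ldots$ with unequal ones. Unequal
banks are far more effective for large $p$. The filter hashing of Fotakis
\emph{et al.}~\cite{FPSS} leaves only a fraction $e^{-\Omega(\sqrt p)}$ of a
cold table empty; see Refs.~\cite{KHK,FKK} for related constructions and lower
bounds.

A cache, however, is empty only once. After that it is \emph{warm}, and the
corresponding question is how many of the \emph{last} $N$ pages it holds. In
this Letter we determine how large this fraction can be under least recently
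used (LRU) replacement, over all placement schemes. We also find the order of
the least possible waste over all online replacement rules.

We know of no earlier bound on this fraction that covers all placement
schemes. Sanchez and Kozyrakis~\cite{SK} model warm caches by \emph{assuming}
that the candidates for eviction behave like independent uniform samples.
Bender \emph{et al.}~\cite{BDFT} treat LRU on general request sequences, for
set-associative placement. Kanizo, Hay and Keslassy~\cite{KHKdel} show that
hash tables overflow much more once deletions are allowed, and our Theorem 2
is an analogue of their finding. Our main result is closest in spirit to Yao's
theorem on the optimality of uniform hashing~\cite{Yao}, which concerns search
cost in a cold table, and to a conjecture of Cardinaels, Borst and van
Leeuwaarden~\cite{CBL} that uniform sampling is best for redundancy queues.
Those authors prove special cases of their conjecture from a product form
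related to the one used below. Their model is different, and we do not settle
it.

Our model is as follows. Pages arrive as a Poisson process of rate $N$. The
main memory is so large that they are all distinct. Each page comes with a
nonempty set $S$ of at most $p$ slots, drawn independently from a fixed
distribution. We call any such distribution a \emph{$p$-way scheme}. It need
have no symmetry, and the locations of one page may be correlated in any way.
Let $\lambda_S$ be the arrival rate of pages with set $S$, and let
$d_v=\sum_{S\ni v}\lambda_S$. Then
\begin{equation}
\sum_S\lambda_S=N,\qquad \sum_v d_v\le pN. \label{budget}
\end{equation}
An \emph{online rule} writes the arriving page into a slot of $S$, or discards
it. It may use the whole past, a clock and random bits. Pages are never moved
within the cache. The \emph{age} $a_v(t)$ of slot $v$ is the time since it was
last written, and is infinite if $v$ is empty. LRU overwrites the oldest slot
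of $S$. We define
\begin{equation}
\omega(\tau)=\limsup_{T\to\infty}\frac1{NT}\int_0^T\sum_v\Pr[a_v(t)\le\tau]\,dt,
\end{equation}
and call $\omega=\omega(1)$ the \emph{warm performance factor}. Counting the
last $N$ pages, instead of those of the last unit of time, changes $\omega$ by
at most $\E|{\rm Poisson}(N)-N|/N\le N^{-1/2}$. We prove three results.

\medskip
\noindent{\bf Theorem 1:} \emph{For every $N$ and $p$, every $p$-way scheme
with LRU replacement satisfies $\omega(\tau)\le x(\tau)$ for $0<\tau\le1$. In
particular $\omega\le\alpha_p$. Scheme A, and Scheme B with equal banks,
attain the bound as $N\to\infty$. If a bank of Scheme B has at least $\nu N$
slots, where $\nu>1/p$, then under LRU $\omega\le\alpha_p-\delta$, with
$\delta>0$ depending only on $p$ and $\nu$.}

\medskip
\noindent{\bf Theorem 2:} \emph{For every $N$ and $p$, every $p$-way scheme
with any online rule satisfies $\omega\le1-1/(ep)$.}

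\medskip
\noindent{\bf Theorem 3:} \emph{There is an absolute constant $c>0$ such that,
for all sufficiently large $p$, Scheme B with equal banks has an online rule
with $\lim_{N\to\infty}\omega\ge1-(\ln2-c)/p$.}

\medskip
So $\tanh1$, the smallest of the three values quoted above for $p=2$, is the
best that a warm two-way LRU cache can achieve. The advantage of equal banks
disappears, and that of unequal banks becomes a loss. Theorem 2 shows that no
online rule can sustain the small waste of a cold start for large $p$.
Theorem 3 shows that the restriction to LRU in Theorem 1 cannot be dropped.

We take Theorem 2 first, since its proof is elementary. Fix a slot $v$ and
$\sigma\in[0,1)$. The age of $v$ at time $t$ exceeds $1$ if $v$ is not written
during $[t-1,t-1+\sigma]$ and no page whose set contains $v$ arrives during
the rest of $[t-1,t]$. The second event is independent of the first and has
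probability $\theta_v=e^{-d_v(1-\sigma)}$. Let $Tn_v$ be the expected number
of writes to $v$ up to time $T+1$, so that $\sum_vn_v\le N(1+1/T)$. Then
\begin{equation}
\frac1T\int_1^{T+1}\Pr[a_v(t)>1]\,dt\ge\theta_v(1-\sigma n_v). \label{stale}
\end{equation}
By continuity we can choose $\sigma$, separately for each $v$, so that
$\sigma\theta_v=\mu:=(1-1/p)/e$. Write $\theta_v=(1+\gamma_v)/e$. Since
$\ln(1+\gamma_v)\le\gamma_v$,
\[
d_v(\theta_v-\mu)=\theta_v\ln\frac1{\theta_v}\ge\frac{1-\gamma_v^2}{e}
\ge\frac{1-p^2\gamma_v^2}{e}.
\]
Dividing by $\theta_v-\mu=(1+p\gamma_v)/(ep)>0$ gives
$d_v\ge p-p^2\gamma_v$. Hence $\sum_v\gamma_v\ge0$ by Eq.~(\ref{budget}). The
average over $v$ of the right side of Eq.~(\ref{stale}) is therefore at least
$1/e-\mu(1+1/T)$, which tends to $1/(ep)$. This proves Theorem 2.

The attainment of the bound in Theorem 1 is also simple. We use the fluid
limit theorem~\cite{Kurtz} in the following form. Suppose a counting process
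$j(t)$ starts at $0$ and jumps at rate $Mb(t,j/M)$, where $b$ is bounded,
continuous, and Lipschitz in its second argument. Then, as $M\to\infty$, $j/M$
converges in probability, uniformly on bounded intervals, to the solution of
$X'=b(t,X)$ with $X(0)=0$.

Fix a window of length $\tau$, and let $j$ count the slots written so far in
it. LRU overwrites one of these slots only if the page has no other location.
In Scheme A, therefore, $j$ increases at rate $N[1-(j/N)^p]$, and
$\omega(\tau)\to x(\tau)$. With equal banks and $j_i$ written slots in bank
$i$, the rate is $N[1-\prod_i(pj_i/N)]$. This is at least as large, by the
inequality of arithmetic and geometric means. Coupling the two counts gives
$\liminf_{N\to\infty}\omega(\tau)\ge x(\tau)$.

The upper bound in Theorem 1 needs more work, because for a general scheme $j$
obeys no closed equation. We find the stationary law of all the ages, extract
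from it one constraint for each age $t$, and combine these constraints by means
of an inequality for a single slot.

Slots with $d_v=0$ are never written, and we leave them out of the vector $a$
of ages. Put $A_S=\max_{v\in S}a_v$, with $A_\emptyset=0$. We claim that under
LRU the density
\begin{equation}
\pi(a)=\frac1Z\,e^{-H(a)},\qquad H(a)=\sum_S\lambda_SA_S, \label{gibbs}
\end{equation}
on the positive orthant is stationary. This is the known product form for
order-independent queues and for assignment to the longest idle
server~\cite{BKK,AW,Comte}, written in terms of ages. We give a direct proof.

The rate at which $v$ is overwritten is $\partial H/\partial a_v$. Suppose the
ages have law $\pi$ just before an arrival. Then this arrival overwrites $v$,
and leaves given values of the other ages, with density
\[
\frac1{NZ}\int_0^\infty\frac{\partial H}{\partial a_v}\,e^{-H}\,da_v
=\frac1{NZ}\,e^{-H}\Big|_{a_v=0}.
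\]
The next arrival comes after a time $s$ with density $Ne^{-Ns}$. Adding $s$ to
every age adds $Ns$ to $H$. Almost every point of the orthant arises in this
way from exactly one face $\{a_v=0\}$ and one $s$, with unit Jacobian. So the
law just before the next arrival is again $\pi$. Since the arrivals are
Poisson, $\pi$ is also the stationary law at a fixed time.

The stationary law need not be unique, so we check that $\pi$ gives the right
value of $\omega(\tau)$. Once the slots have filled, their order by age,
oldest first, is a finite Markov chain. Every order has positive probability
under $\pi$, so every state is recurrent and reachability is symmetric. The
oldest slot can always be overwritten, so an order communicates with its
cyclic rotations. If a set of positive rate contains $w$ but not $v$, it takes
$(v,w,\ldots)$ to $(v,\ldots,w)$, a rotation of $(w,v,\ldots)$. Thus two
adjacent slots can be exchanged unless they lie in exactly the same sets, and
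in that case their exchange is a symmetry of the scheme. It follows that all
recurrent classes are images of one another under symmetries. The expected
number of slots written in a window depends only on the order at its start,
and is unchanged by symmetries. So, from any initial state,
\begin{equation}
\omega(\tau)=\frac1N\sum_v\Pr\nolimits_\pi[a_v\le\tau]. \label{omega}
\end{equation}

Now condition on all ages other than $a_v$. By Eq.~(\ref{gibbs}), $a_v$ has
density $f_v=e^{-h_v}$, where
\[
h_v(t)={\rm const}+\sum_{S\ni v}\lambda_S\,(t-A_{S\setminus v})_+ .
\]
This random function is convex and nondecreasing, with right derivative
$h_v'\le d_v$. Let $F_v(t)=\int_0^tf_v$. Using
$f_v(t)=\int_t^\infty h_v'f_v$ for the second identity, we have
\[
\E[F_v(t)h_v'(t)]=\sum_{S\ni v}\lambda_S\Pr[A_S\le t],\qquad
\E f_v(t)=\sum_{S\ni v}\lambda_S\Pr[a_v=A_S>t].
\]
Summing over $v$ gives the constraint
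\begin{equation}
\sum_v\E\big[F_v(t)h_v'(t)+pf_v(t)\big]
=\sum_S\lambda_S\big(|S|\Pr[A_S\le t]+p\Pr[A_S>t]\big)\le pN. \label{constraint}
\end{equation}
The following lemma turns this into the bound we want.

\medskip
\noindent{\bf Lemma:} \emph{Fix $p$ and $0<\tau\le1$. There are a positive
function $\Lambda$ on $(0,\infty)$ and a number $\kappa>0$, with
$\kappa+p\int_0^\infty\Lambda=x(\tau)$, that have the following property. If
$h$ is convex, nondecreasing and Lipschitz on $[0,\infty)$, and $f=e^{-h}$ is
a probability density with distribution function $F$, then}
\begin{equation}
R:=\kappa+\int_0^\infty\Lambda\,(Fh'+pf)\,dt-F(\tau)\ \ge\ 0. \label{lemma}
\end{equation}

\medskip
Apply the lemma to each $h_v$, take expectations, and sum over the at most $N$
slots in use. Equations (\ref{omega}) and (\ref{constraint}) give
\begin{equation}
\omega(\tau)\le\kappa+p\int_0^\infty\Lambda\,dt-\frac1N\sum_v\E R_v
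=x(\tau)-\frac1N\sum_v\E R_v, \label{deficit}
\end{equation}
which is the upper bound of Theorem 1.

To prove the lemma we write $R$ as the integral of an excess function, as in
Weierstrass's method in the calculus of variations. Let $u=x^p$,
$z_*=x/(1-u)$ and $C=1-u(\tau)$. By Eq.~(\ref{ode}), $x(t)\le t$ and
\begin{equation}
-\ln(1-u(t))=\int_0^tpx^{p-1}ds\le t^p. \label{ubound}
\end{equation}
So $u\le1-1/e<2/3$ on $[0,\tau]$. This is our only use of $\tau\le1$. Define
\[
Q(t)=\int_0^{\min(t,\tau)}\frac{u}{1-u}\,ds,\qquad
\Lambda=\frac{C(1-u)Q}{x^{p+1}},\qquad
B=\frac{C\,{\bf 1}_{t<\tau}}{1-u}-\frac{CpQ}{x}-\Lambda,\qquad
\kappa=CpQ(\tau).
\]
The function $\Lambda$ is bounded and continuous, and it decreases to zero
exponentially fast on $(\tau,\infty)$. The function $B$ is bounded, drops by
$1$ at $\tau$, and tends to $-\kappa$. For $t\ne\tau$, differentiation gives
\begin{equation}
B=p\Lambda+z_*\Lambda',\qquad B'+\Lambda'=px^{p-1}\Lambda. \label{adjoint}
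\end{equation}

Let $z=F/f$ and $y=z/z_*$, so that $(\ln y)'=1/z+h'-1/z_*-px^{p-1}$. We shall
use the nonnegative functions
\[
\chi(y)=1-\frac{1+\ln y}{y},\qquad \psi(y)=\ln y-1+\frac1y .
\]
Both vanish at $1$, decrease before it, and increase after it. Put
$W=F\,(\Lambda\ln y+B)$. By Eq.~(\ref{adjoint}), almost everywhere,
\[
\Lambda\,(Fh'+pf)-W'
=-f\,\big[\Lambda(1+\ln y)+z_*\Lambda'\big]
+F\Big[\frac\Lambda{z_*}+\Lambda'(1-\ln y)\Big].
\]
Since $h$ is nondecreasing and Lipschitz, $t\le z\le te^{O(t)}$, and the same
holds for $z_*$. So $\ln y=O(t)$, whence $W(0+)=0$ and $W(\infty)=-\kappa$. At
$\tau$, $W$ drops by $F(\tau)$. Integrating, and substituting $f=F/(yz_*)$, we
get the identity
\begin{equation}
R=\int_0^\infty F\Big[\frac\Lambda{z_*}\,\chi(y)-\Lambda'\,\psi(y)\Big]dt.
\label{excess}
\end{equation}
The choice $F=x$ is admissible and has $y\equiv1$ and $Fh'+pf\equiv p$. This
proves $\kappa+p\int\Lambda=x(\tau)$.

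After time $\tau$, the integrand in Eq.~(\ref{excess}) is nonnegative. Before
$\tau$ it can be negative, if $y$ is large. We show that convexity then keeps
$y$ large for long enough after $\tau$ to make up the loss. We have
\[
\frac{z(t)}t=\int_0^1e^{h(t)-h(st)}\,ds,
\]
and this is nondecreasing because $h'(t)\ge sh'(st)$. The ratio $t/x(t)$ is
nondecreasing because $x$ is concave. Therefore
\begin{equation}
\frac{y}{1-u}=\frac zx\quad\hbox{is nondecreasing.} \label{mono}
\end{equation}
Let $G=\psi-\chi$. Then $G(1)=0$, $G'=\chi/y\ge0$ and $(yG)'=\psi$. Let
$Y=\max(1,y(\tau))$, so that $G(Y)\ge0$.

Consider first $t>\tau$. This range contributes to $R$ at least
\begin{equation}
R^+:=\int_\tau^\infty F\,|\Lambda'|\,\psi(y)\,dt\ \ge\ F(\tau)\Lambda(\tau)G(Y).
\label{plus}
\end{equation}
The inequality is trivial if $Y=1$. Otherwise Eq.~(\ref{mono}) gives
$y(t)\ge Y(1-u)/C\ge Y\Lambda(t)/\Lambda(\tau)$. Take the last expression as
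the variable of integration, and keep only the range where it exceeds $1$.
This gives $R^+\ge F(\tau)\Lambda(\tau)Y^{-1}\int_1^Y\psi$, which is
Eq.~(\ref{plus}).

Next consider $t<\tau$. Here $Q=\int_0^xs^p(1-s^p)^{-2}ds$, and expanding in
powers of $u$ gives
\[
\Lambda=C\sum_{k\ge0}\ell_ku^k,\qquad
z_*\Lambda'=C\sum_{k\ge1}pk\,\ell_ku^k,\qquad
\ell_k=\frac1{(pk+1)(pk+p+1)}.
\]
Thus $\Lambda$ increases. Since $\ell_0=1/(p+1)$ and $\sum_k\ell_k=1/p$, its
total increase is at most $\Lambda(\tau)/2$. The ratio $pk\ell_k/\ell_0$
equals $p/(2p+1)$ for $k=1$ and is below $(p+1)/(3p+1)$ for $k\ge2$, so it
never exceeds $1/2$. Hence $z_*\Lambda'\le\Lambda u/[2(1-u)]$. Put
$m=3(1-u)\ge1$. From $u\le2/3$, $C\ge1/3$ and Eq.~(\ref{mono}) we obtain
\[
\Lambda/z_*\ge m\Lambda',\qquad y\le mY.
\]
The integrand in Eq.~(\ref{excess}) is therefore at least
$-F\Lambda'\,[G(y)-(m-1)\chi(y)]$. The bracket is at most $G(Y)$. This is
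clear if $y\le Y$, while for $Y<y\le mY$ we have
\[
G(y)-G(Y)=\int_Y^y\chi(s)\frac{ds}s\le\chi(y)\ln m\le(m-1)\chi(y).
\]
So the range $t<\tau$ contributes at least
$-\frac12F(\tau)\Lambda(\tau)G(Y)$. Together with Eq.~(\ref{plus}), this
yields
\begin{equation}
R\ge R^+/2\ge0, \label{half}
\end{equation}
and the lemma is proved.

Equation (\ref{half}) also gives the strict loss for unequal banks. Let
$\tau=1$, and let $v$ lie in a bank of at least $\nu N$ slots. Then
$d_v\le1/\nu<p$, so $z\le te^{t/\nu}$. The equality in Eq.~(\ref{ubound})
gives $z_*=e^{(p+o(1))t}$. Hence there is $t_1\ge2$, depending only on $p$ and
$\nu$, such that $y\le1/2$ for $t\ge t_1$. Thus
$R_v\ge\frac12F_v(t_1)\Lambda(t_1)\psi(1/2)$. Every page has one uniform
location in this bank, so $H$ is at least $N$ times the mean age in the bank.
Also $\E H=N$, because $H$ is homogeneous of degree one in $N$ variables. By
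Markov's inequality, the sum of $\E F_v(t_1)$ over the bank is at least
$\nu N/2$. By Eq.~(\ref{deficit}) we may take
$\delta=\nu\Lambda(t_1)\psi(1/2)/4$. This completes the proof of Theorem 1.

We turn to the example of Theorem 3. Equal banks do well from a cold start
because they fill one after another, which makes the inequality of means
strict. We keep this effect alive by refreshing the banks in rotation. Since a
departure from LRU has a cost of its own, the turns of successive banks are
made to overlap smoothly.

Let $M=N/p$, and rescale time so that pages arrive at rate $M$ and the window
has length $p$. Bank $i\in\{0,\ldots,p-1\}$ will receive a share $r(t-i)$ of
the pages at time $t$. Let $\eta>0$ be a small absolute constant, fixed at the
end. All implied constants below are absolute. We need a smooth positive
function $r$ of period $p$ with
\begin{equation}
\int_0^pr=1,\qquad\sum_ir(t-i)=1,\qquad r\le\eta^2,\qquad
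|r'|\le\eta\,r^{3/2},\qquad|r''|\le\eta^2r^2, \label{share}
\end{equation}
and with $\int_0^pr^2$ bounded below independently of $p$. For $p\ge K\ge1$
take
\[
\phi(t)=\frac{K}{\pi(K^2+t^2)},\qquad\bar\phi(t)=\int_0^1\phi(t+s)\,ds,\qquad
r(t)=\sum_{k\in\mathbb Z}\bar\phi(t+kp).
\]
The two equalities in Eq.~(\ref{share}) follow from $\int\phi=1$, and
$r=O(1/K+1/p)$. We have $|\phi'|\le2(\pi/K)^{1/2}\phi^{3/2}$ and
$|\phi''|\le(6\pi/K)\phi^2$. These bounds pass to $\bar\phi$, up to constant
factors, because $\phi$ varies by a factor of at most $e$ on a unit interval.
They pass to $r$ because the exponents exceed $1$. So Eq.~(\ref{share}) holds
once $K$ is large in terms of $\eta$. Finally,
$\int_0^pr^2\ge\int_{\mathbb R}\bar\phi^2$.

Put $g=r-r'$. Then $g=(1+O(\eta^2))\,r>0$ and $\sum_ig(t-i)=1$.

\medskip
\noindent{\bf The rotating rule:} Suppose a page arrives at time $t$, and its
location in bank $i$ is the $j$-th youngest slot of that bank. (Empty slots
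are ranked in a fixed order.) Draw $U_i$ uniformly from $((j-1)/M,\,j/M)$, and
define a deadline $T_i>t$ by $\int_t^{T_i}g(s-i)\,ds=-\ln U_i$. Overwrite the
location with the earliest deadline.

\medskip
Whatever the state of the cache, the $U_i$ are independent and uniform. So the
$T_i$ are independent, with hazard rates $g(s-i)$ that sum to $1$. The
probability that bank $0$ is chosen and $T_0<\xi$ is therefore
\[
\int_t^\xi g(s)\,e^{t-s}\,ds=r(t)-r(\xi)\,e^{t-\xi}.
\]
Fix a window $[t_0-p,t_0]$, and let $q(t)$ be the fraction of bank $0$ not yet
written in it. These are the oldest slots of the bank. One of them is
overwritten exactly when bank $0$ is chosen and $U_0>1-q$. The probability of
this event is $1$-Lipschitz in $q$, so the fluid limit theorem applies to
$1-q$. As $M\to\infty$, $q$ tends to the solution of
\begin{equation}
q'=-r(t)+r(\xi)\,e^{t-\xi},\qquad\int_t^\xi g=-\ln(1-q),\qquad q(t_0-p)=1.
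\label{fluid}
\end{equation}
Write $q_{\rm end}(t_0)$ for the value of this solution at $t_0$. The other
banks behave in the same way up to a shift in time. By periodicity and bounded
convergence,
\begin{equation}
\lim_{N\to\infty}(1-\omega)=\frac1p\int_0^pq_{\rm end}(t_0)\,dt_0.
\label{waste}
\end{equation}

It remains to estimate $q_{\rm end}$ to second order in $r$. Shift time so
that $t_0=0$. Put $\epsilon^2=r(0)$, $\rho=r/\epsilon^2$ and $\beta=\rho'(0)$,
so that $\epsilon\le\eta$ and $|\beta|\le\eta\epsilon$. By Eq.~(\ref{share}),
$r^{-1/2}$ is $(\eta/2)$-Lipschitz. Hence for $|s|\le1/\epsilon$,
\begin{equation}
\rho(s)=1+\beta s+O(\eta^2\epsilon^2s^2),\qquad\rho(s)\ge3/4,\qquad
g(s)\ge\epsilon^2/2. \label{taylor}
\end{equation}
For $-p<t\le0$ define $L$ and $J$ by
\[
q(t)=\int_t^0r+\epsilon^2L(t),\qquad
J=\frac{-\ln(1-q)-q}{\epsilon^2}\ge\frac{q^2}{2\epsilon^2}.
\]
Then $L$ starts from $0$ at time $-p$, and Eq.~(\ref{fluid}) becomes
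\begin{equation}
L'=\rho(\xi)\,e^{t-\xi},\qquad
\frac1{\epsilon^2}\int_0^\xi g=L+J+1-\rho(t). \label{scaled}
\end{equation}

We first bound $L$ on the whole window. Since $|(\sqrt r)'|\le\eta r/2$ and
$L\ge0$, we have $\sqrt{r(t)}\le\epsilon+\eta q/2$, and so $\rho(t)\le2+J$.
The right side of the second equation in (\ref{scaled}) is thus at least $-1$,
which forces $\xi\ge-2$ by Eq.~(\ref{taylor}). The function $r(\xi)e^{-\xi}$
decreases, because $g>0$. It follows that $L'=O(e^t)$ and $L=O(e^t)$.

Now restrict to $-D\le t\le0$, where $D=5\ln(1/\epsilon)$, so that
$L(-D)=O(\epsilon^5)$. For small $\eta$ we have $D\le1/\epsilon$. We also have
$D<p$ for large $p$: since $r\ge1/p$ somewhere in each period, the Lipschitz
bound gives $1/\epsilon\le2p$. On this range
$\frac34\epsilon^2|t|\le q=O(\epsilon^2(1+|t|))$, so
\[
\epsilon^2t^2/4\le J=O\big(\epsilon^2(1+t^2)\big).
\]
Equations (\ref{taylor}) and (\ref{scaled}) now give $\xi=O(1)$ and
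\[
\xi+\beta\,(\xi^2/2-\xi)=L+J-\beta t+O\big(\eta^2\epsilon^2(1+t^2)\big).
\]
In particular $\xi=L+O(\eta\epsilon(1+t^2))$. Substituting both estimates in
$\ln L'=t-\xi+\beta\xi+O(\eta^2\epsilon^2)$ and exponentiating, we find
\begin{equation}
(e^L)'=e^t\Big[1-J+\beta\,(t+L^2/2)+O\big(\eta^2\epsilon^2(1+t^4)\big)\Big].
\label{expand}
\end{equation}
Integrating from $-D$ shows that $L=L_0+O(\eta\epsilon)$, where
$L_0=\ln(1+e^t)$. We may therefore replace $L$ by $L_0$ on the right of
Eq.~(\ref{expand}) and integrate again. With the absolute constant
$c_1=\int_{-\infty}^0e^t(t+L_0^2/2)\,dt$, this gives
\[
e^{L(0)}\le2+c_1\beta-\epsilon^2/2+O(\eta^2\epsilon^2).
\]
We now fix $\eta$ small enough and use $\ln(2+s)\le\ln2+s/2$. Since
$q(0)=\epsilon^2L(0)$, undoing the shift in time gives
\begin{equation}
q_{\rm end}(t_0)\le r(t_0)\ln2+\frac{c_1}2\,r'(t_0)-\frac15\,r(t_0)^2 .
\end{equation}
The middle term integrates to zero over a period. Equation (\ref{waste}) then
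proves Theorem 3, with $c=\frac15\int_{\mathbb R}\bar\phi^2$.

To conclude, under random access and without relocation, the supremum of the
warm performance factor over all $p$-way LRU caches is exactly the hash-rehash
value $\alpha_p$ of Ref.~\cite{MR}. If any online rule is allowed, the least
possible waste lies between $1/(ep)$ and $(\ln2-c)/p$ for large $p$.

We have not found the best constant in this range, and we have made no attempt
to optimize $c$. We do not know whether LRU can be beaten already for $p=2$,
or whether the bound $\omega(\tau)\le x(\tau)$ holds for all $\tau>1$. Also,
since no page is repeated in our model, LRU coincides with first-in first-out
replacement. Repeated accesses would separate the two rules, and our proof of
Eq.~(\ref{gibbs}) does not cover them.

\begin{thebibliography}{99}
\bibitem{Seznec} A. Seznec, \emph{A case for two-way skewed-associative
caches}, Proc. ISCA (1993).
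\bibitem{MR} S. N. Majumdar and J. Radhakrishnan, \emph{Analytical studies of
strategies for utilization of cache memory in computers},
arXiv:cond-mat/0001090.
\bibitem{FPSS} D. Fotakis, R. Pagh, P. Sanders and P. Spirakis, \emph{Space
efficient hash tables with worst case constant access time}, Theory Comput.
Syst. {\bf 38}, 229 (2005).
\bibitem{KHK} Y. Kanizo, D. Hay and I. Keslassy, \emph{Optimal fast hashing},
Proc. INFOCOM (2009).
\bibitem{FKK} M. Farach-Colton, A. Krapivin and W. Kuszmaul, \emph{Optimal
bounds for open addressing without reordering}, arXiv:2501.02305.
\bibitem{SK} D. Sanchez and C. Kozyrakis, \emph{The ZCache: decoupling ways
and associativity}, Proc. MICRO (2010).
\bibitem{BDFT} M. A. Bender, R. Das, M. Farach-Colton and G. Tagliavini,
\emph{An associativity threshold phenomenon in set-associative caches},
arXiv:2304.04954.
\bibitem{KHKdel} Y. Kanizo, D. Hay and I. Keslassy, \emph{Hash tables with
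finite buckets are less resistant to deletions}, Computer Networks {\bf 56}
(2012).
\bibitem{Yao} A. C. Yao, \emph{Uniform hashing is optimal}, J. ACM {\bf 32},
687 (1985).
\bibitem{CBL} E. Cardinaels, S. Borst and J. S. H. van Leeuwaarden,
\emph{Power-of-two sampling in redundancy systems: the impact of assignment
constraints}, arXiv:2111.05777.
\bibitem{Kurtz} T. G. Kurtz, \emph{Solutions of ordinary differential
equations as limits of pure jump Markov processes}, J. Appl. Probab. {\bf 7},
49 (1970).
\bibitem{BKK} S. A. Berezner, C. F. Kriel and A. E. Krzesinski,
\emph{Quasi-reversible multiclass queues with order independent departure
rates}, Queueing Syst. {\bf 19}, 345 (1995).
\bibitem{AW} I. Adan and G. Weiss, \emph{A loss system with skill-based
servers under assign to longest idle server policy}, Probab. Eng. Inform. Sci.
{\bf 26}, 307 (2012).
\bibitem{Comte} C. Comte, \emph{Dynamic load balancing with tokens},
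arXiv:1804.01783.
\end{thebibliography}

\end{document}
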